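# Smooth polyconvex integrands without differentiable convex representatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner's form of Pontryagin's principle for polyconvex integrands requires that the integrand be a continuously differentiable convex function of the minors. We show that no smoothness of the integrand implies this. For all $n,m\ge2$, we give a polyconvex polynomial on the $(n,m)$-matrices which has degree four, the least possible, and no differentiable convex representative. We also give a $C^\infty$ polyconvex function whose representatives are non-differentiable at the minors of every matrix outside a set of arbitrarily small measure. If the representation is required only on a convex body, then for $n=m=2$ and $C^3$ integrands the failure can be confined to a null set of matrices. In all other dimensions there is a $C^\infty$ integrand for which it is unavoidable on an open set. The multiplier of the second-order minors in the maximum condition shows the same dependence on the dimensions.

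## 1. Introduction.

We examine a hypothesis in the first-order theory of the Dieudonné-Rashevsky type problems

$$F(x,u)=\int_\Omega f(s,x(s),u(s))\,ds\to\inf;\qquad (x,u)\in W^{1,p}_0(\Omega,\mathbb R^n)\times L^p(\Omega,\mathbb R^{nm});\tag{1.1}$$

$$Jx(s)=u(s)\in K\quad\text{for almost all } s\in\Omega,\tag{1.2}$$

where $n,m\ge2$ and $m<p<\infty$. The integrand is polyconvex: $f(s,\xi,v)=g(s,\xi,T(v))$, where $T(v)$ lists the minors of $v$ and $g(s,\xi,\cdot)$ is convex. In [Wagner 13], Pontryagin's principle is formulated through such a representative $g$, which is assumed to be continuously differentiable.⁰¹⁾ Up to a factor, the multipliers attached to the higher minors are partial derivatives of $g$ at $T(u^*(s))$.

One would prefer an assumption on $f$. The known obstacle is Bevan's polyconvex function of class $C^{1,1}$ on the $(2,2)$-matrices, all of whose representatives are non-differentiable at one and the same point $T(Y)$.⁰²⁾ This leaves two possible improvements. More smoothness of $f$ might suffice, or the bad matrices might always form a negligible set. The a. e. differentiability of convex functions gives no information here, since $T(\mathbb R^{nm})$ is itself a null set. We obtain the following answers.

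1) Even a quartic polynomial may have no differentiable representative. Polyconvex polynomials of lower degree always have one (Theorem 3.1. and Corollary 3.2.).

2) For $f\in C^\infty$, the bad matrices may fill all of $\mathbb R^{nm}$ except for a set of arbitrarily small measure. For $n=m=2$, such an $f$ may be frame-indifferent and isotropic (Theorem 4.3.).

3) The control problem involves $f$ only on $K$. If $n=m=2$ and $f\in C^3$, some representative on $K$ is differentiable at $T(v)$ for almost all $v\in K$ (Theorem 4.1.). In all other dimensions, differentiability may be impossible on an open set even for $f\in C^\infty$ (Theorem 4.2.).

We know of no earlier example which is a polynomial or has a bad set of positive measure. The closest result on polynomials is that the polyconvex quartic $|v|^2(|v|^2-2\det v)$ is not an SOS-convex polynomial of the minors.⁰³⁾ In the positive direction, a smooth representative exists on a bounded set if $f$ is smooth and has, on a neighbourhood of its closure, a smooth family of supporting polyaffine functions with a uniform quadratic gap.⁰⁴⁾

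Section 2 collects facts about representatives. Section 3 treats polynomials, and Section 4 the size of the bad set. In Section 5 we turn to the continuity of the multipliers. From [Wagner 13] we take the form of the optimality conditions, but we use none of its theorems.

⁰¹⁾ [Wagner 13], Assumptions 3.1., 4), and Theorem 4.4.
⁰²⁾ [Bevan 03]. The study of representatives is continued in [Bevan 06] and [Bevan 11]. We know [Bevan 06] only through references to it in [Bevan 11] and [Wagner 13].
⁰³⁾ [Fantuzzi/Henrion/Kružík/Murali/Weis 26], Theorem 2.4.
⁰⁴⁾ [Guerra/Tione 26], Lemma 3.1.

### Notations.

Throughout, $\Omega\subset\mathbb R^m$ is the closure of a bounded Lipschitz domain, and $K\subset\mathbb R^{nm}$ is a convex body with $0\in\operatorname{int}K$. Matrices carry the Euclidean scalar product and norm. The vector $T_rv\in\mathbb R^{\sigma(r)}$, $\sigma(r)=\binom nr\binom mr$, consists of the minors of order $r$, and $T(v)=(v,T_2v,\dots,T_{\min(n,m)}v)\in\mathbb R^\tau$. For differentiable $f$ we put

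$$R_f(A,v)=f(v)-f(A)-\nabla f(A)\cdot(v-A).$$

On $(2,2)$-matrices we use the coordinates $(a,b,z,w)$ given by

$$v=\begin{pmatrix}a+b&w-z\\ w+z&a-b\end{pmatrix},\qquad \det v=a^2+z^2-b^2-w^2,\qquad \tfrac12|v|^2=a^2+b^2+z^2+w^2.\tag{1.3}$$

## 2. Polyconvex functions and their representatives.

**Definition 2.1. (Representatives)** A convex function $g:\mathbb R^\tau\to\mathbb R\cup\{+\infty\}$ *represents* $f:\mathbb R^{nm}\to\mathbb R$ *on* $C\subseteq\mathbb R^{nm}$ if $f=g\circ T$ on $C$. If $C=\mathbb R^{nm}$, then $f$ is *polyconvex* and $g$ is a *convex representative*. A function $\ell=\hat\ell\circ T$ with affine $\hat\ell$ is *polyaffine*.

The minors and the constant $1$ are linearly independent, so $\ell$ determines $\hat\ell$. Translates of polyaffine functions are polyaffine. Polyconvex functions are convex on rank-one segments, and a finite-valued supremum of polyconvex functions is polyconvex.

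**Lemma 2.2. (Supporting functions)** *Let $g$ represent $f$ on $C$, let $A\in\operatorname{int}C$, and put*

$$\mathcal S_g(A)=\{\ell\text{ polyaffine}\mid \hat\ell\le g,\ \ell(A)=f(A)\}.$$

*1) A polyaffine function with a local minimum is constant.*

*2) $\mathcal S_g(A)$ is nonempty and affinely isomorphic to $\partial g(T(A))$. It is a singleton iff $g$ is differentiable at $T(A)$.*

*3) If $f$ is differentiable at $A$, then $\nabla\ell(A)=\nabla f(A)$ for all $\ell\in\mathcal S_g(A)$. Hence $\dim\mathcal S_g(A)\le\tau-nm$.*

*4) Write $v=(v',v'')$, where $v'$ is a submatrix, and let $\iota$ be the affine map with $T(v',A'')=\iota(T(v'))$. Then $g\circ\iota$ represents $f(\cdot,A'')$ on the corresponding slice of $C$, and $\dim\mathcal S_g(A)\ge\dim\mathcal S_{g\circ\iota}(A')$.*

**Proof.** A polyaffine function is affine in each entry. It is therefore a harmonic polynomial, which gives 1). By 1), no nonconstant affine function attains its minimum over $T(C)$ at $T(A)$. Thus $T(A)$ is interior to the convex hull of $T(C)$, where $g$ is finite. Now 2) and 4) are standard properties of subdifferentials at interior points of the domain ([Rockafellar 70], Theorems 23.4, 25.1 and 23.9). Assertion 3) holds because $f-\ell$ has a local minimum at $A$. ∎

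For $n=m=2$, the polyaffine functions which agree with $f$ to first order at $A$ are

$$\ell_{A,\rho}(v)=f(A)+\nabla f(A)\cdot(v-A)+\rho\det(v-A),\qquad\rho\in\mathbb R.\tag{2.1}$$

We also use the standard regularized maximum. Fix a smooth convex function $\vartheta$ with $\vartheta(t)=|t|/2$ for $|t|\ge1$, and set

$$m_\delta(t_1,t_2)=\tfrac12(t_1+t_2)+\delta\,\vartheta\big((t_1-t_2)/\delta\big).$$

This function is smooth, convex and nondecreasing in both variables, so $m_\delta(f_1,f_2)$ is polyconvex whenever $f_1$ and $f_2$ are. Further, $m_\delta(t_1,t_2)\ge\max(t_1,t_2)$, with equality if $|t_1-t_2|\ge\delta$.

## 3. Polynomial integrands.

### a) A quartic polynomial on the (2,2)-matrices.

In the coordinates (1.3), define

$$f_*(v)=a^4+b^4+a^2+b^2+P\,w^2+Q\,z^2+1000\,(z^4+w^4),\tag{3.1}$$

$$P=2(a+2b)^2-8b+3,\qquad Q=2(2a+b)^2-8a+3.$$

**Theorem 3.1. (A quartic without differentiable representative)** *1) The polynomial $f_*$ is polyconvex.*

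*2) Let $g$ represent $f_*$ on a set whose interior contains $B=(1,1,0,0)$, $A^+=(-1,1,0,0)$ and $A^-=(1,-1,0,0)$. Then $g$ has two subgradients at $T(B)$ whose last components are $3$ and $-3$.*

**Sketch of the proof.** At $A^+$, the curvature of $f_*$ in the direction $w$ bounds the coefficient $\rho$ in (2.1) from below, and the value at $B$ bounds it from above. The two bounds coincide, and the same happens at $A^-$. The main work is to verify polyconvexity. The device of absorbing a biquadratic coupling by large quartic terms is familiar from convex polynomials, cf. [Ahmadi/Olshevsky/Parrilo/Tsitsiklis 13].

**Proof.** For 1), it suffices to find for every $v=(a,b,z,w)$ a number $\rho$ such that

$$R_{f_*}(v,v')\ge\rho\det(v'-v)\quad\text{for all } v'=(a',b',z',w').\tag{3.2}$$

Then $f_*$ is a supremum of polyaffine functions.

• **Step 1. The remainder.** Write $v'-v=(\alpha,\beta,\zeta,\eta)$. Denote the increments of $a^2,b^2,z^2,w^2,P,Q$ from $v$ to $v'$ by $X,Y,Z,W,\Delta P,\Delta Q$. All other quantities are evaluated at $v$. The product rule $R_{hk}=hR_k+kR_h+\Delta h\,\Delta k$ gives

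$$\begin{aligned}R_{f_*}={}&X^2+Y^2+(2a^2+1)\alpha^2+(2b^2+1)\beta^2+(P+2000w^2)\eta^2+(Q+2000z^2)\zeta^2\\&+2w^2(\alpha+2\beta)^2+2z^2(2\alpha+\beta)^2+W\Delta P+Z\Delta Q+1000(W^2+Z^2).\end{aligned}$$

• **Step 2. Choice of $\rho$.** Put

$$S=a^2+b^2+1,\qquad P_0=(a+b)^2+(b-1)^2,\qquad Q_0=(a+b)^2+(a-1)^2.$$

Then $P=4P_0-2a^2-1$ and $Q=4Q_0-2b^2-1$. Moreover, $P_0+Q_0-S=2(a+b)^2-2(a+b)+1>0$. The exchange $(a,z)\leftrightarrow(b,w)$ preserves $f_*$ and reverses the sign of $\det$. We may therefore assume $P_0\le Q_0$, whence $4Q_0\ge2S$. Choose

$$\mu=\min\{S,\ 4P_0+2w^2\},\qquad\rho=2a^2+1-\mu.$$

After subtraction of $\rho(\alpha^2+\zeta^2-\beta^2-\eta^2)$, the coefficients of $\alpha^2,\beta^2,\eta^2,\zeta^2$ in the first line of the remainder become

$$\mu,\qquad 2S-\mu\ge S,\qquad 4P_0+2000w^2-\mu\ge0,\qquad 4Q_0-2S+\mu+2000z^2\ge0.$$

Consequently,

$$\begin{aligned}R_{f_*}-\rho\det(v'-v)\ge{}&X^2+Y^2+\mu\alpha^2+S\beta^2+2w^2(\alpha+2\beta)^2\\&+W\Delta P+Z\Delta Q+1000(W^2+Z^2).\end{aligned}\tag{3.3}$$

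*Case 1: $\mu=S$.* Set $\kappa=S$ and $D=\Delta P$.

*Case 2: $\mu=4P_0+2w^2<S$.* Set $\kappa=4P_0$ and

$$D=8(a+b)(\alpha+\beta)+8(b-1)\beta-2X.$$

With $H=2\alpha^2+2(\alpha+2\beta)^2$ we have $\Delta P=H+D$, so that

$$\mu\alpha^2+2w^2(\alpha+2\beta)^2+W\Delta P=\kappa\alpha^2+w'^2H+WD.$$

In both cases, let $\mathcal E=(X^2+Y^2+\kappa\alpha^2+S\beta^2)^{1/2}$. The right-hand side of (3.3) is at least

$$\mathcal E^2+WD+Z\Delta Q+1000(W^2+Z^2)\ \ge\ \mathcal E^2-\frac{D^2+(\Delta Q)^2}{4000}.\tag{3.4}$$

• **Step 3. Estimates for $\Delta Q$ and $D$.** We have

$$\Delta Q=8X+2Y+8a'\beta+8(b-1)\alpha.$$

Since $\beta^2=Y-2b\beta\le3\mathcal E$, we get $(a'\beta)^2=a^2\beta^2+X\beta^2\le4\mathcal E^2$. In both cases, $(b-1)^2\le2\kappa$. Hence $|\Delta Q|\le(26+8\sqrt2)\mathcal E\le38\mathcal E$.

In Case 1, the same computation with $a$ and $b$ exchanged gives $|D|\le38\mathcal E$. In Case 2, we have $|a+b|,|b-1|\le\sqrt\kappa/2$ and $\kappa\le S$, so

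$$|D|\le4\sqrt\kappa\,(|\alpha|+2|\beta|)+2|X|\le14\mathcal E.$$

As $2\cdot38^2<4000$, the expression (3.4) is nonnegative. This proves (3.2).

• **Step 4. The two subgradients.** By Lemma 2.2., $\mathcal S_g(A^+)$ contains some $\ell_{A^+,\rho}$. Since $P(-1,1)=-3$, comparison with $f_*$ at $A^++(0,0,0,t)$ gives $-3t^2+1000t^4\ge-\rho t^2$ for small $t$. Thus $\rho\ge3$. Comparison at $B$ gives

$$12=R_{f_*}(A^+,B)\ge\rho\det(B-A^+)=4\rho.$$

So $\rho=3$, and equality holds at $B$. This means $\ell_{A^+,3}\in\mathcal S_g(B)$. By symmetry, $\ell_{A^-,-3}\in\mathcal S_g(B)$. ∎

### b) General dimensions and minimality of the degree.

**Corollary 3.2. (Four is the least degree)** *Let $n,m\ge2$.*

*1) There are a polyconvex quartic polynomial $f$ and a matrix $B\in\operatorname{int}K$ such that no representative of $f$ on $K$ is differentiable at $T(B)$.*

*2) Every polyconvex polynomial of degree at most three has a convex representative which is a polynomial of degree at most two.*

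**Proof.** 1) Take $f(v)=f_*(tv')$, where $v'$ is the upper left $(2,2)$-block and $t$ is large, and apply Lemma 2.2., 4).

2) Let $f_2$ and $f_3$ be the homogeneous parts of $f$ of degrees two and three. For $e$ of rank one, $v\mapsto\nabla^2f(v)[e,e]$ is affine and nonnegative, hence constant. So $f_3$ is affine on rank-one lines, and therefore polyaffine ([Dacorogna 08], Theorem 5.20). It follows that $f_2$ is polyconvex.

By Lemma 2.2., there is a polyaffine $\ell\le f_2$ with $\ell(0)=0$ and $\nabla\ell(0)=0$. Letting $t\to0$ in $t^{-2}\ell(tv)\le f_2(v)$, we see that the quadratic part of $\ell$ lies below $f_2$. Thus $f$ is the sum of a polyaffine function and a nonnegative quadratic form. ∎

## 4. The size of the non-differentiability set.

### a) The special case n = m = 2.

**Theorem 4.1. (Differentiability almost everywhere on K)** *Let $n=m=2$, and let $f\in C^3(\mathbb R^4)$ be polyconvex. Then $f$ is represented on $K$ by a convex function $g:\mathbb R^5\to\mathbb R$ which is differentiable at $T(v)$ for almost all $v\in K$.*

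By Corollary 3.2., the exceptional set cannot always be empty.

### b) The general case.

The next two theorems show that Theorem 4.1. extends neither to other dimensions nor from $K$ to the whole space.

**Theorem 4.2. (Failure on an open subset of K)** *Let $(n,m)\ne(2,2)$. There are a polyconvex $f\in C^\infty(\mathbb R^{nm})$ and an open neighbourhood $U\subset K$ of $0$, with $f(v)=|v|^2$ on $U$, such that every representative $g$ of $f$ on $K$ satisfies*

$$\dim\partial g(T(v))\ge3\quad\text{for all } v\in U.$$

**Theorem 4.3. (Failure outside a set of small measure)** *Let $n,m\ge2$ and $\varepsilon>0$. There are a polyconvex $f\in C^\infty(\mathbb R^{nm})$ and a closed set $V$ of measure less than $\varepsilon$, with $f(v)=|v|^2$ outside $V$, such that every convex representative $g$ of $f$ on $\mathbb R^{nm}$ satisfies*

$$\dim\partial g(T(v))\ge\sigma(2)\quad\text{for all } v\notin V.$$

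*For $n=m=2$, one can arrange that $f(O_1vO_2)=f(v)$ for all $O_1,O_2\in SO(2)$.*

By Lemma 2.2., 3), the dimension in Theorem 4.2. is the largest possible if $nm=6$. The dimension in Theorem 4.3. is the largest possible if $\min(n,m)=2$.

### c) Proof of Theorem 4.1.

**Sketch of the proof.** At every matrix we choose the midpoint of the interval of admissible coefficients $\rho$. A kink of the resulting representative at $T(B)$ can only be caused by a matrix $A$ whose interval is a single point. A second-order expansion at $B$, available almost everywhere, excludes this.

• **Step 1. The admissible coefficients.** Fix a closed ball $K'$ with $K\subset\operatorname{int}K'$. For $A\in\operatorname{int}K'$, put

$$I(A)=\{\rho\in\mathbb R\mid\ell_{A,\rho}\le f\text{ on }K'\}.$$

**Lemma 4.4.** *Let $f\in C^2(\mathbb R^4)$ be polyconvex.*

*1) $I(A)$ is a nonempty compact interval $[\rho^-(A),\rho^+(A)]$. For $\rho$ in its interior, $f-\ell_{A,\rho}$ has a positive definite Hessian at $A$ and is positive on $K'\setminus\{A\}$.*

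*2) The functions $\rho^\pm$ are continuous. If $f$ depends on a parameter, and $f,\nabla_vf,\nabla_v^2f$ are jointly continuous, then so are $\rho^\pm$.*

**Proof.** 1) The set $I(A)$ is closed and convex, and nonempty by Lemma 2.2. It is locally uniformly bounded, because its elements satisfy $\nabla^2f(A)[e,e]\ge2\rho\det e$ for all $e$.

For interior $\rho$, the function $k=f-\ell_{A,\rho}$ satisfies $k\ge\varepsilon|\det(\cdot-A)|$ on $K'$ with some $\varepsilon>0$. So both quadratic forms $\frac12\nabla^2k(A)\pm\varepsilon\det$ are nonnegative. If $\nabla^2k(A)[e,e]=0$, then $e$ lies in the kernels of both, hence in the kernel of the nondegenerate form $\det$. Thus $e=0$.

If $k(v)=0$ for some $v\in K'\setminus\{A\}$, then $v-A$ has rank one. By convexity, $k$ vanishes on the segment $[A,v]$, contrary to the definiteness just proved.

2) The map $I$ is locally bounded and has a closed graph. So $\rho^+$ is upper and $\rho^-$ is lower semicontinuous, which suffices where they coincide. Otherwise, let $\rho$ be interior to $I(A)$. For nearby $A'$ and nearby parameters, $f-\ell_{A',\rho}$ is close to $k$ in $C^2(K')$. It is therefore convex on a fixed small ball about $A$ and positive on the rest of $K'$. It vanishes to first order at $A'$, so $\rho\in I(A')$. This gives the remaining semicontinuity properties. ∎

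Define

$$\bar\rho=\tfrac12(\rho^-+\rho^+),\qquad \ell_A=\ell_{A,\bar\rho(A)},\qquad g=\max_{A\in K}\hat\ell_A.\tag{4.1}$$

Then $g$ is finite and represents $f$ on $K$. The subdifferential of a maximum over a compact family of affine functions is the convex hull of the active gradients. It therefore suffices to prove, for almost all $B\in K$, that

$$A\in K,\quad \ell_A(B)=f(B)\quad\Longrightarrow\quad\ell_A=\ell_B.\tag{4.2}$$

• **Step 2. The null set.** Take a closed ball $U$ with rational centre and radius, a number $j\in\mathbb N$ and a sign. Let $D=\{v\in K'\mid\pm\det(v-h)\ge1/j\text{ for all }h\in U\}$. If $D\neq\emptyset$, define

$$r_D(h)=\min_{v\in D}\frac{R_f(h,v)}{|\det(v-h)|},\qquad h\in U.$$

Since $f\in C^3$, the quotients have uniformly bounded second derivatives with respect to $h$. Hence $r_D-C|\cdot|^2$ is concave for some $C$. By Aleksandrov's theorem ([Evans/Gariepy 92], Section 6.4), $r_D$ has a second-order Taylor expansion at almost every point. Let $\mathcal N$ be the union of these countably many exceptional sets.

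• **Step 3. Consequences of a failure of (4.2).** Suppose that $B\in K\setminus\mathcal N$ and $A\in K$ violate (4.2). Then $A\neq B$ and $\ell_A=\ell_{B,\rho}$, where $\rho=\bar\rho(A)\in I(B)$ and $\rho\ne\bar\rho(B)$. The function $k=f-\ell_A$ is nonnegative on $K'$ and vanishes at both $A$ and $B$. Lemma 4.4., 1) implies that

$$I(A)=\{\rho\}\tag{4.3}$$

and that $\rho$ is an endpoint of the nondegenerate interval $I(B)$. We treat $\rho=\rho^+(B)$; in the other case, replace $\det$ by $-\det$. We translate the variables so that $B=0$.

For small $\varepsilon>0$, the function $k+\varepsilon\det$ is positive on $K'\setminus\{0\}$. In particular, $\det A>0$. The matrix $H=\nabla^2k(0)$ is positive semidefinite and satisfies $He\cdot e\ge-2\varepsilon\det e$. Using its least positive eigenvalue, we find $c_1>0$ with

$$|He|^2\ge-c_1\det e\quad\text{for all } e.\tag{4.4}$$

The compact set $\mathcal Z=\{v\in K'\mid\det(v-A)\le0\}$ does not contain $0$. So $k>0$ on $\mathcal Z\cap\{\det v\le0\}$. By compactness, there is $\theta\in(0,\det A)$ with

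$$k\ge\theta\quad\text{on }\mathcal Z\cap\{\det v\le\theta\}.\tag{4.5}$$

• **Step 4. The contradiction.** Choose $U$ with $0\in\operatorname{int}U$, and $j$, such that the set $D$ for the positive sign contains $\{v\in K'\mid\det v\ge\theta\}$. Then $A\in D$ and $r_D(0)=\rho$. By Step 2, there are $q\in\mathbb R^4$ and $C>0$ with $r_D(h)\ge\rho+q\cdot h-C|h|^2$ for small $h$. Hence, for $v\in D$,

$$R_k(h,v)=R_f(h,v)-\rho\det(v-h)\ge(q\cdot h-C|h|^2)\det(v-h).$$

On the other hand, $R_k(h,v)=k(v)-Hh\cdot v+O(|h|^2)$ uniformly on $K'$. With $\Psi(v)=Hv+(\det v)\,q$, we obtain $k(v)\ge h\cdot\Psi(v)-C'|h|^2$. The choice $h=t\Psi(v)$, with a fixed small $t>0$, yields

$$k\ge c_2|\Psi|^2\quad\text{on } D,\qquad c_2>0.\tag{4.6}$$

In particular, $\Psi(A)=0$. Therefore $\Psi(v)=H(v-\lambda A)$, where $\lambda=\det v/\det A$. For this $\lambda$,

$$\det(v-\lambda A)=\det v-\lambda\operatorname{cof}A\cdot v+\lambda^2\det A=\lambda\det(v-A).$$

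Now (4.4) and (4.6) give

$$k(v)\ge\frac{c_1c_2\theta}{\det A}\,|\det(v-A)|\quad\text{on }\mathcal Z\cap\{\det v\ge\theta\}.$$

Together with (4.5), this shows that $k+\varepsilon'\det(\cdot-A)\ge0$ on $\mathcal Z$ for some $\varepsilon'>0$. On $K'\setminus\mathcal Z$, the same inequality is trivial. So $\rho-\varepsilon'\in I(A)$, which contradicts (4.3). ∎

### d) Proof of Theorem 4.2.

**Sketch of the proof.** For $(3,2)$-matrices, a three-dimensional affine subspace of $\mathbb R^9$ can meet $T(\mathbb R^6)$ transversally in five points, one of them inside the tetrahedron formed by the others. This configuration survives small translations of the subspace. A polyaffine function tangent to $f$ at all five matrices supports every representative. We arrange four such configurations with a common vertex.

• **Step 1. Five points.** Let first $(n,m)=(3,2)$. Write $T(v)=(v,d(v))$, where $d(v)$ is the cross product of the two columns. We use the subspace of [Šverák 92]:

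$$L(t)=\begin{pmatrix}t_1&0\\0&t_2\\-t_3&-t_3\end{pmatrix},\qquad d(L(t))=(t_2t_3,\ t_1t_3,\ t_1t_2).$$

Put $B_1=L(0,1,1)$, $B_2=L(1,0,1)$, $B_3=L(1,1,0)$ and $A=L(\frac12,\frac12,\frac12)$. Then $d(B_i)$ is the $i$th unit vector, and

$$T(A)=\tfrac14\big(T(0)+T(B_1)+T(B_2)+T(B_3)\big).\tag{4.7}$$

Consider $\Phi(v)=v-\sum_id_i(v)B_i$. Its zeros, and the kernels of its derivatives, lie in $L(\mathbb R^3)$. There,

$$\Phi(L(t))=L\big(t_1(1-t_2-t_3),\ t_2(1-t_1-t_3),\ t_3(1-t_1-t_2)\big).$$

So the zeros are exactly $0,B_1,B_2,B_3,A$. The Jacobian determinants of the map inside $L$ at these points are $1,1,1,1,-\frac14$. Hence $D\Phi$ is invertible at every zero.

• **Step 2. Four copies.** Let the unit vectors $\nu_1,\dots,\nu_4\in\mathbb R^3$ form a regular tetrahedron, and put $N_j=\nu_j\cdot d$. Choose a matrix $M_j$ with $\det M_j>0$ whose columns lie in the open convex cone

$$\{\omega\in\mathbb R^3\mid\nu_j\cdot\omega>\nu_i\cdot\omega\text{ for all }i\ne j\}.$$

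The matrix $S_j=(\det M_j)^{1/2}M_j^{-\mathsf T}$ satisfies $d(S_jv)=M_jd(v)$. Therefore

$$\Phi_j(v)=S_j\Phi(S_j^{-1}v)=v-\Lambda_jd(v)$$

with a linear map $\Lambda_j$. Its zero set $E_j=S_j\{0,B_1,B_2,B_3,A\}$ consists of nondegenerate zeros, which satisfy the analogue of (4.7). By the choice of $M_j$, there is $\kappa>0$ such that

$$N_i+2\kappa|\Phi_i|<N_j\quad\text{on }E_j\setminus\{0\}\text{ whenever }i\ne j.\tag{4.8}$$

Near $0$, define $G_j=(|\cdot|^2-N_j)\circ\Phi_j^{-1}$, using the local inverse which fixes $0$. Since $|N_j(v)|\le|v|^2/2$, the function $G_j$ has a nondegenerate minimum at $0$, with value $0$. Replace it by the supremum of its tangent planes over a small ball about $0$. Then $G_j$ is convex on $\mathbb R^6$, unchanged near $0$, and satisfies $0\le G_j\le\kappa|\cdot|$.

The function

$$f_0=\max_j\,(N_j+G_j\circ\Phi_j)$$

is polyconvex and equals $|v|^2$ near $0$. By (4.8), it equals $N_j+G_j\circ\Phi_j$ near $E_j$. So $f_0$ is smooth on an open neighbourhood $O$ of $E=\bigcup_jE_j$.

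• **Step 3. Smoothing.** With $r=\max_{v\in E}|v|$, put

$$h(v)=\max_j\big(N_j(v)+2\kappa|\Phi_j(v)|\big)+(|v|-r)_+.$$

By (4.8), $h=f_0$ on $E$. Further,

$$h(v)-f_0(v)\ge\kappa\min_j|\Phi_j(v)|+(|v|-r)_+.$$

Hence $h-f_0\ge6\delta$ outside $O$ for some $\delta>0$. The function $h$ has a globally Lipschitz convex representative. Mollifying it in $\mathbb R^9$, we obtain a smooth polyconvex $\tilde h$ with $|\tilde h-h|\le\delta$. Define

$$f=m_\delta(f_0,\ \tilde h-3\delta).$$

This polyconvex function equals $f_0$ near $E$, is smooth on $O$, and equals $\tilde h-3\delta$ near $\mathbb R^6\setminus O$. So $f\in C^\infty(\mathbb R^6)$.

• **Step 4. The forced subgradients.** Let $g$ represent $f$ on a set whose interior contains $E$. For $B$ near $0$, put $\eta=\Phi_j(B)$ and

$$\ell_{j,B}=N_j+G_j(\eta)+\nabla G_j(\eta)\cdot(\Phi_j-\eta).$$

By the inverse function theorem, the equation $\Phi_j=\eta$ has one solution near each point of $E_j$. These solutions include $B$ and a point $A'$ near $S_jA$. At all five, $\ell_{j,B}$ agrees with $f$ to first order. Their images under $T$ lie in the three-dimensional affine space

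$$\Pi=\{(v,\omega)\mid v-\Lambda_j\omega=\eta\}.$$

By (4.7) and continuity, $T(A')$ is a convex combination, with positive weights, of the other four images, and these span $\Pi$.

Take $\ell\in\mathcal S_g(A')$. The affine function $\hat\ell-\hat\ell_{j,B}$ is nonpositive at the four vertices and vanishes at $T(A')$. So it vanishes on $\Pi$, which means that $\ell-\ell_{j,B}=q\cdot(\Phi_j-\eta)$ for some $q$. The gradient of this difference vanishes at $A'$, and $D\Phi_j(A')$ is invertible. Thus $q=0$, and $\ell_{j,B}\in\mathcal S_g(B)$.

As $B\to0$, we have $\ell_{j,B}\to N_j$, and $N_1,\dots,N_4$ are affinely independent. Hence $\dim\mathcal S_g(B)\ge3$ on a neighbourhood of $0$ which does not depend on $g$.

• **Step 5. General dimensions.** Transposition covers $(2,3)$-matrices. In general, write $v=(v',v'')$ with a $(3,2)$- or $(2,3)$-submatrix $v'$, and take the function $t^{-2}f(tv')+|v''|^2$. For large $t$ and small $v''$, the set $t^{-1}E\times\{v''\}$ lies in $\operatorname{int}K$. Lemma 2.2., 4) completes the proof. ∎

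### e) Proof of Theorem 4.3.

• **Step 1. Supporting functions of $|v|^2$.** Let $\mathcal Q$ be the set of linear combinations $N$ of second-order minors with $N\le|\cdot|^2$. It is a closed convex neighbourhood of $0$ in a space of dimension $\sigma(2)$. It is bounded, since a recession direction would be a nonzero $N\le0$, contrary to Lemma 2.2., 1). The functions

$$\ell^{A,N}(v)=|v|^2-|v-A|^2+N(v-A)$$

are polyaffine. If $N\in\partial\mathcal Q$, then the form $|\cdot|^2-N$ has a kernel vector $e\ne0$, and $\ell^{B+te,N}=\ell^{B,N}$ for all $t$.

Choose a sequence $(B_j,N_j')$ in $\mathbb R^{nm}\times\partial\mathcal Q$ which has every point of this set as a cluster point. Move $B_j$ along a kernel vector to a matrix $A_j$, in such a way that $|A_{j+1}|\ge|A_j|+3$. Then put $N_j=(1-\varepsilon_j)N_j'$ and $\ell_j=\ell^{A_j,N_j}$. Here $\varepsilon_j\in(0,1)$ is so small that the coefficients of $\ell_j$ and $\ell^{B_j,N_j'}$ differ by less than $1/j$.

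• **Step 2. The function $f$.** The function $q_j=|\cdot|^2-\ell_j$ is a positive definite quadratic form in $v-A_j$. Choose $\delta_j>0$ such that $V_j=\{q_j\le3\delta_j\}$ has measure less than $2^{-j}\varepsilon$ and lies in the shell $\{\,|\,|v|-|A_j|\,|<1\}$. Put

$$f_j=m_{\delta_j}(|\cdot|^2,\ \ell_j+2\delta_j),\qquad f=\sup_jf_j,\qquad V=\bigcup_jV_j.\tag{4.9}$$

Each $f_j$ is smooth, polyconvex and at least $|\cdot|^2$. It equals $|\cdot|^2$ outside $V_j$, and $\ell_j+2\delta_j$ near $A_j$. The compact sets $V_j$ are disjoint and form a locally finite family. So $V$ is closed, and $f$ is smooth and polyconvex.

• **Step 3. The forced subgradients.** Let $g$ be a convex representative and $\ell\in\mathcal S_g(A_j)$. Then $\ell_j+2\delta_j-\ell$ has the local minimum $0$ at $A_j$, so it vanishes identically. Hence $\hat\ell_j\le g$ for all $j$. Passing to cluster points, we get $\hat\ell^{B,N}\le g$ for all $B$ and all $N\in\partial\mathcal Q$. For $B\notin V$, this means $\ell^{B,N}\in\mathcal S_g(B)$. The affine hull of $\partial\mathcal Q$ has dimension $\sigma(2)$, which proves the estimate.

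• **Step 4. The isotropic variant.** Let $n=m=2$, so that $N_j=\rho_j\det$ with $|\rho_j|<2$. The convex functions $r_1=(a^2+z^2)^{1/2}$ and $r_2=(b^2+w^2)^{1/2}$ depend only on $|v|$ and $\det v$. After a small perturbation, both are positive at every $A_j$. In Step 2, replace $q_j$ by

$$\tilde q_j=(2-\rho_j)\big(r_1-r_1(A_j)\big)^2+(2+\rho_j)\big(r_2-r_2(A_j)\big)^2$$

and $\ell_j$ by $\tilde\ell_j=|\cdot|^2-\tilde q_j$. Up to a constant, $\tilde\ell_j$ is the sum of $\rho_j\det$ and positive multiples of $r_1$ and $r_2$. So it is polyconvex. For small $\delta_j$, the set $V_j$ avoids $\{r_1r_2=0\}$, and $f$ is again smooth.

The functions $\tilde\ell_j$ and $\ell_j$ agree to first order at $A_j$. They also coincide near $A_j$ on the plane spanned by the $(a,z)$-part and the $(b,w)$-part of $A_j$. Thus any $\ell\in\mathcal S_g(A_j)$ has the form $\ell_j+2\delta_j+\gamma\det(\cdot-A_j)$, with $\gamma\det\le0$ on that plane. Since $\det$ is indefinite there, $\gamma=0$. The rest of Step 3 is unchanged. ∎

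### f) Remarks.

**Remark 4.5.** Theorem 4.1. fails for $f\in C^{1,1}$. Let $\Gamma\subset\operatorname{int}K$ be compact and nowhere dense, of measure as close to that of $K$ as desired. Choose distinct $A_j\in\operatorname{int}K\setminus\Gamma$ with $\operatorname{dist}(A_j,\Gamma)\to0$, such that both the even and the odd subsequence cluster at every point of $\Gamma$.

Use (4.9) with $N_j=(-1)^j\det$ and with disjoint sets $V_j$ which avoid $\Gamma$. By scaling, the Hessians of the $f_j$ are uniformly bounded, so $f\in C^{1,1}$. As in Step 3 above, $\ell^{B,\pm\det}\in\mathcal S_g(B)$ for every $B\in\Gamma$ and every representative $g$ on $K$. We leave the case $f\in C^2$ open.

## 5. Application to the multipliers in the maximum condition.

### a) A form of the condition without representative.

In the pointwise maximum condition of [Wagner 13], Theorem 4.4., normalize $\lambda_0=1$ and insert $T_rv$ for the free variables $\omega_r$. The representative disappears, and one obtains

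$$\begin{aligned}&f(s,x^*,v)-f(s,x^*,u^*)-y^{(1)}\cdot(v-u^*)\\&\qquad+\sum_{r\ge2}y^{(r)}\cdot\big(T_rv-T_ru^*-DT_r(u^*)(v-u^*)\big)\ge0\end{aligned}\tag{5.1}$$

for almost all $s\in\Omega$ and all $v\in K$. Here $x^*,u^*,y^{(r)}$ are evaluated at $s$. If a representative of class $C^1$ exists, the multipliers $y^{(r)}=-\nabla_{\omega_r}g$, $r\ge2$, are continuous functions of $(s,x^*(s),u^*(s))$. Whether this property survives without such a representative depends on the dimensions.

### b) Continuity of the multiplier $y^{(2)}$.

**Theorem 5.1. (A continuous choice for n = m = 2)** *Let $n=m=2$. Let $f(s,\xi,\cdot)$ be polyconvex, and let $f,\nabla_vf,\nabla_v^2f$ be continuous. Then there is a continuous function $\bar\rho:\Omega\times\mathbb R^2\times K\to\mathbb R$ with the following property. Whenever a feasible pair satisfies (5.1) with some $y^{(1)},y^{(2)}$, it satisfies (5.1) with the same $y^{(1)}$ and with $y^{(2)}(s)=-\bar\rho(s,x^*(s),u^*(s))$.*

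**Proof.** Take $\bar\rho$ from (4.1), with $(s,\xi)$ as parameter. It is continuous by Lemma 4.4. Differentiating (5.1) along the segment from $u^*$ to $v\in K$, we get $(\nabla_vf(s,x^*,u^*)-y^{(1)})\cdot(v-u^*)\ge0$. Now add the inequality $R_{f(s,x^*,\cdot)}(u^*,v)-\bar\rho\det(v-u^*)\ge0$. ∎

**Theorem 5.2. (Forced discontinuity in all other dimensions)** *Let $(n,m)\ne(2,2)$ and $\varepsilon>0$. There are a compact set $\Gamma\subset\operatorname{int}\Omega$ with $|\Omega\setminus\Gamma|<\varepsilon$ and an integrand $f=M|\xi|^2+q(s,v)$, where $q(s,\cdot)$ is a polyconvex quadratic form with $C^\infty$ coefficients, such that:*

*1) $(x^*,u^*)=(0,0)$ is the unique global minimizer of (1.1)–(1.2). It satisfies (5.1) with $y^{(1)}=0$ and bounded multipliers.*

*2) For all multipliers satisfying (5.1), one component of $y^{(2)}$ takes each of the values $1$ and $-1$ on a set of positive measure in every neighbourhood of every point of $\Gamma$.*

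**Proof.** • **Step 1. The integrand.** Choose $\Gamma$ such that its projection $\Gamma_0$ onto the $s_m$-axis is nowhere dense. By placing small bumps in the gaps of $\Gamma_0$, choose smooth functions $\varphi,\psi\ge0$ of $s_m$ with $\varphi\psi=0$, such that both $\{\varphi>0\}$ and $\{\psi>0\}$ accumulate at every point of $\Gamma_0$.

Let $(a,b,z,w)$ be the coordinates of the upper left $(2,2)$-block $v'$. Put $r=v_{13}$ if $m\ge3$, and $r=v_{31}$ if $m=2$. Define

$$q=a^2+b^2+z^2+w^2+2(\varphi a+\psi b)\,r+\tfrac12(\varphi^2+\psi^2)\,r^2.$$

Set $\gamma=1$ where $\psi=0$, and $\gamma=-1$ elsewhere. Then

$$q+\gamma\det v'=\begin{cases}2(a+\varphi r/2)^2+2z^2&\text{if }\psi=0,\\ 2(b+\psi r/2)^2+2w^2&\text{if }\psi>0.\end{cases}\tag{5.2}$$

So $q(s,\cdot)$ is polyconvex. Moreover, (5.1) holds at $(0,0)$ with $\gamma$ as the multiplier of $\det v'$ and all other multipliers zero.

• **Step 2. The multiplier is forced.** Since $0\in\operatorname{int}K$, condition (5.1) implies, for almost all $s$, that $y^{(1)}=0$ and that the quadratic form $q+y^{(2)}\cdot T_2v$ is nonnegative. An entry whose square is absent from a nonnegative quadratic form cannot occur in it at all. Every second-order minor other than $\det v'$ involves such an entry, and distinct minors have no common monomial. So only the multiplier $y$ of $\det v'$ can be nonzero.

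The coefficients of $z^2$ and $w^2$ give $|y|\le1$. Where $\varphi>0$, nonnegativity of $(1+y)a^2+2\varphi ar+\frac12\varphi^2r^2$ forces $y=1$. In the same way, $y=-1$ where $\psi>0$. This proves 2).

• **Step 3. Minimality.** Extend a feasible $x$ by zero to a Lipschitz function on $\mathbb R^m$. If $m\ge3$, then $\gamma$ is independent of $(s_1,s_2)$, and the integral of $\det(Jx)'$ over these two variables vanishes. So (5.2) gives $\int q(s,Jx)\,ds\ge0$, and $M=1$ suffices.

If $m=2$, identify $\mathbb R^2$ with $\mathbb C$. For $v=Jx$ we have $a+iz=\partial(x_1+ix_2)$, $b+iw=\bar\partial(x_1+ix_2)$ and $r=\partial x_3/\partial s_1$. The Beurling transform $\mathcal B$, with kernel $-\pi^{-1}(s-s')^{-2}$, is unitary on $L^2(\mathbb C)$ and maps $b+iw$ to $a+iz$ ([Astala/Iwaniec/Martin 09], Chapter 4). Therefore

$$\begin{aligned}\int q(s,Jx)\,ds&=2\|a+iz\|^2+2\operatorname{Re}\langle a+iz,\ \varphi r+\mathcal B(\psi r)\rangle+\tfrac12\|\varphi r\|^2+\tfrac12\|\psi r\|^2\\&\ge-\operatorname{Re}\langle\mathcal B(\psi r),\varphi r\rangle=\frac1\pi\operatorname{Re}\iint\frac{\varphi(s_2)\psi(s_2')}{(s-s')^2}\,r(s)\,r(s')\,ds\,ds'.\end{aligned}$$

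Since $\varphi\psi=0$, at each point one of $\varphi,\psi$ vanishes to infinite order. So the numerator vanishes to infinite order on $\{s=s'\}$, and the last kernel is smooth. Integration by parts in $s_1$ and $s_1'$ bounds the last expression below by $-C\|x_3\|_{L^2}^2$, with $C$ independent of $x$. With $M=C+1$, we obtain $F(x,Jx)\ge\|x\|_{L^2}^2$, which proves 1). ∎

## References.

[Ahmadi/Olshevsky/Parrilo/Tsitsiklis 13] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis: *NP-hardness of deciding convexity of quartic polynomials and related problems.* Math. Program. 137 (2013), 453–476.

[Astala/Iwaniec/Martin 09] K. Astala, T. Iwaniec, G. Martin: *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane.* Princeton University Press, 2009.

[Bevan 03] J. Bevan: *An example of a $C^{1,1}$ polyconvex function with no differentiable convex representative.* C. R. Acad. Sci. Paris, Ser. I 336 (2003), 11–14.

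[Bevan 06] J. Bevan: *On convex representatives of polyconvex functions.* Proc. Roy. Soc. Edinburgh Sect. A 136 (2006), 23–51.

[Bevan 11] J. Bevan: *A remark on the structure of the Busemann representative of a polyconvex function.* J. Convex Anal. 18 (2011), 203–208.

[Dacorogna 08] B. Dacorogna: *Direct Methods in the Calculus of Variations.* 2nd ed., Springer, 2008.

[Evans/Gariepy 92] L. C. Evans, R. F. Gariepy: *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[Fantuzzi/Henrion/Kružík/Murali/Weis 26] G. Fantuzzi, D. Henrion, M. Kružík, A. Murali, S. Weis: *Polyconvexity with moments and sums of squares.* arXiv:2604.11124.

[Guerra/Tione 26] A. Guerra, R. Tione: *A singular minimizer of a smooth strongly polyconvex functional in two dimensions.* arXiv:2609.32404.

[Rockafellar 70] R. T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970.

[Šverák 92] V. Šverák: *Rank-one convexity does not imply quasiconvexity.* Proc. Roy. Soc. Edinburgh Sect. A 120 (1992), 185–189.

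[Wagner 13] M. Wagner: *Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands.* Preprint, Universität Leipzig, 2013.
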